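# Maximization of the Information Divergence from Multinomial Families with Interactions, and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multinomial family of $n$ variables with a fixed number $d$ of states is enlarged by all interactions of order at most $k$. For $\sqrt n\ln n\le k=o(n)$, the maximum information divergence from this family is $(d-1)\ln(n/k)+O(1)$. The upper and lower estimates of the constant term differ by the logarithm of the best lattice packing density in dimension $d-1$, so they coincide for $d=2$.

For $\ln^2n\le k=o(n)$, the maximum over the distributions that project to the uniform multinomial distribution is found up to $o(1)$ for $d=2,9,25$. It is attained asymptotically on the integer, $E_8$ and Leech lattices. For $d=2$ and $k$ slightly below $n\sin(\pi/q)$, the maximum tends to $\ln q$ and all maximizers become $q$-periodic.

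Juríček's question on exchangeable maximizers is answered for the $k$-interaction models and the full symmetric group when $2\le k\le(1-\varepsilon)n$ and $n$ is large: no maximizer is exchangeable.

*Key words and phrases.* Information divergence, exponential family, hierarchical models, exchangeability, multinomial distribution, $k$-wise independence, sphere packing.

## 1. Introduction

Let $d\ge2$ be fixed and $m=d-1$. Let $U$ be the uniform probability measure (pm) on $X=[d]^n$. Denote by $V_k$ the complex span of the functions on $X$ that depend on at most $k$ coordinates. The *$k$-interaction model* $\mathscr F_k$ consists of the pm's proportional to $e^f$ with $f\in V_k$ real. The divergence of a pm $P$ from a family $\mathscr F$ is $D(P\|\mathscr F)=\inf_{Q\in\mathscr F}D(P\|Q)$.

Let $\gamma$ send $x\in X$ to its vector of frequencies, an element of
$$Z=\Big\{z\in\{0,\dots,n\}^d:\ \textstyle\sum_jz_j=n\Big\},$$
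and let $\mu=\gamma(U)$. A pm on $X$ is *exchangeable* if it is invariant under all permutations of the coordinates. The $\gamma$-images of the exchangeable members of $\mathscr F_k$ form the *multinomial family with interactions of order $k$*,
$$\mathscr M_k=\{Q\propto e^{f}\mu:\ f\text{ is a real polynomial in }z\text{ of degree at most }k\}.$$
Thus $\mathscr M_1$ is the multinomial family.

Maximization of the divergence from an exponential family was proposed by Ay [3]. For $\mathscr F_1$ it was solved by Ay and Knauf [4]. For $\mathscr M_1$ it was solved by Matúš [13] when $d=2$ and by Juríček [11] in general. In both problems the maximum is $(n-1)\ln d$, and the maximizers for $\mathscr M_1$ project to $\mu$. Alexandr and Hoşten [2] extended this to products of multinomial families.

The proof in [11] works because $\mathscr F_1$ has an exchangeable maximizer, and [11, Section 5] asks which other symmetric hierarchical models have one. For higher orders, Matúš [14] gave the upper bound $(n-k)\ln d$ and Rauh [18] gave algorithms for small models. Exchangeable binary systems with $k=2$ were studied in [1]. No asymptotic formula for $\mathscr M_k$ with growing $k$ seems to have been known.

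### 1.1 Formulation of the main results

Let $D_{n,k}$ be the maximum of $D(\cdot\|\mathscr M_k)$ over all pm's on $Z$. By [11, Theorem 2.5 and Corollary 2.6], it equals the maximum of $D(\cdot\|\mathscr F_k)$ over the exchangeable pm's on $X$.

Let $D^\mu_{n,k}$ be the maximum of $D(\cdot\|\mathscr M_k)$ over the pm's whose rI-projection is $\mu$. Equivalently, $n\ln d-D^\mu_{n,k}$ is the least joint entropy of $n$ exchangeable, $k$-wise independent variables that are uniform on $[d]$.

Denote by $\omega_m$ the volume of the unit ball in $\mathbb R^m$ and put
$$L(r)=m\ln\frac{4\pi}{r}-\ln\big(\omega_m\,d^{d/2}\big).$$
Let $\Delta_m$ be the largest density of a lattice packing of balls in $\mathbb R^m$. The Cohn–Elkies bound [6] is
$$\Delta_m^{\rm LP}=\inf_g\ \frac{\omega_m\,g(0)}{2^m\int g}.\tag{1}$$
Here $g$ runs over the real even Schwartz functions on $\mathbb R^m$ with $\hat g\ge0$, $\int g>0$, and $g\le0$ outside the unit ball. It is known that $\Delta_m=\Delta^{\rm LP}_m$ for $m=1$ [6], $m=8$ [19] and $m=24$ [7].

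**Theorem 1.1 (Maximum divergence and packing density).** *Let $n\to\infty$ and $k=o(n)$.*

(i) *If $k\ge\sqrt n\ln n$, then*
$$L(k/n)+\ln\Delta_m-o(1)\le D_{n,k}\le L(k/n)+o(1).$$
*In particular, $D_{n,k}=\ln(\pi n/k)+o(1)$ for $d=2$.*

(ii) *If $k\ge\ln^2n$, then*
$$\ln\Delta_m-o(1)\le D^\mu_{n,k}-L\big(\sqrt{2k/n}\big)\le\ln\Delta^{\rm LP}_m+o(1).$$
*In particular, $D^\mu_{n,k}=L(\sqrt{2k/n})+\ln\Delta_m+o(1)$ for $d=2,9,25$.*

**Remark 1.2.** The pm's constructed for the lower bounds are, up to $o(1)$ in total variation, $\mu$ conditioned on a coset of a lattice. After normalization, this lattice tends to the dual of a densest packing lattice.

In the range of (i), $D_{n,k}-D^\mu_{n,k}\to\infty$. Hence, unlike for $k=1$, no maximizer projects to $\mu$ when $n$ is large.

For $d=2$, identify $Z$ with $\{0,\dots,n\}$ and extend pm's by zero to $\mathbb Z$.

**Theorem 1.3 (Binomial family, proportional order).** *Let $d=2$, let $k/n\to\delta\in(0,1]$, and let $q\ge2$ be an integer.*

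(i) $\limsup D_{n,k}\le\ln(\pi/\arcsin\delta)$.

(ii) *If $k\le n\sin(\pi/q)-n^{2/3}$, then $\liminf D_{n,k}\ge\ln q$.*

(iii) *If the assumption of* (ii) *holds and $\delta=\sin(\pi/q)$, then $D_{n,k}\to\ln q$. Moreover, every sequence $P=P_n$ with $D(P\|\mathscr M_k)\to\ln q$ satisfies*
$$\sum_z|P(z+q)-P(z)|\to0,\qquad\sum_z\min\{P(z),P(z+j)\}\to0$$
*for each fixed $j$ not divisible by $q$.*

**Theorem 1.4 (Exchangeable maximizers).** *For every $\varepsilon>0$ there is $n_0(d,\varepsilon)$ with the following property. If $n\ge n_0$ and $2\le k\le(1-\varepsilon)n$, then no maximizer of $D(\cdot\|\mathscr F_k)$ over all pm's on $X$ is exchangeable.*

**Remark 1.5.** Exchangeable maximizers exist for $k=1$. They also exist for $k=n-1$, where the uniform pm on $\{\sum_ix_i\equiv0\bmod d\}$ attains the bound $\ln d$.

The entropy of $k$-wise independent variables without exchangeability is studied in [10]. Exchangeable binary pm's with equal $k$-marginals are studied in [5, 21], where distances between larger marginals are bounded. The use of (1) below is modelled on the linear programming bounds for designs, such as [22].

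## 2. Preliminaries

The symbols $\mathsf E$ and $\|\cdot\|_p$, applied to functions on $X$, refer to $U$. Positive constants $c,C$ may depend on $d$ and on parameters declared fixed.

A function $u$ has *order at least $t$* if $\mathsf E\,uf=0$ whenever $f\in V_j$ and $j<t$. It has *order greater than $k$* if this holds for all $f\in V_k$.

Write $P\sim_kQ$ for pm's on $X$ that agree on $V_k$, and for pm's on $Z$ that agree on the polynomials of degree at most $k$. For exchangeable pm's, these two relations correspond under $\gamma$. By the Pythagorean identity ([8]; see [18, Theorem A]),
$$D(P\|\mathscr F_k)=\max_{Q\sim_kP}\,[H(Q)-H(P)],\qquad D(P\|\mathscr M_k)=\max_{Q\sim_kP}\,[D(P\|\mu)-D(Q\|\mu)].\tag{2}$$
Both maxima are attained at the rI-projection of $P$.

### 2.1 Entropy estimates

**Lemma 2.1.** *If $P\sim_kQ$ on $Z$ and $k\ge3$, then*
$$D(P\|\mu)-D(Q\|\mu)=H(Q)-H(P)+O(n/k^2).$$

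*Proof.* Every $f\in C^2[0,1]$ is uniformly within $Ck^{-2}\sup_y y(1-y)|f''(y)|$ of a polynomial of degree at most $k$ [9, Theorems 2.1.1 and 7.2.1]. For $f(y)=\ln\Gamma(ny+1)$,
$$0\le f''(y)=n^2\sum_{j\ge1}(ny+j)^{-2}\le n/y.$$
Hence $\ln\mu(z)=\text{const}-\sum_j\ln z_j!$ is within $O(n/k^2)$ of a polynomial of degree at most $k$. □

The next lemma is the classical Berezin–Lieb–Wehrl comparison, see [20]. Let $S(\rho)=-\operatorname{tr}\rho\ln\rho$.

**Lemma 2.2.** *Let $v_y$, $y\in Y$, be unit vectors in a Hilbert space. For a finitely supported pm $P$ on $Y$, put $\rho_P=\sum_yP(y)v_yv_y^*$. Then*
$$-\sum_yP(y)\ln\langle v_y,\rho_Pv_y\rangle\le S(\rho_P)\le H(P).\tag{3}$$
*If $\sum_yv_yv_y^*\le B\cdot I$, then also $H(P)\le S(\rho_P)+\ln B$.*

*Proof.* Work in the range of $\rho=\rho_P$. If $P(y)>0$, then Jensen's inequality and $\rho\ge P(y)v_yv_y^*$ give
$$\ln\langle v_y,\rho v_y\rangle\ge\langle v_y,(\ln\rho)v_y\rangle\ge-\ln\langle v_y,\rho^{-1}v_y\rangle\ge\ln P(y).$$
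Averaging with respect to $P$ yields (3). Under the last assumption, the numbers $\langle v_y,\rho v_y\rangle/B$ sum to at most one, and Gibbs' inequality applies. □

All lower bounds that involve approximation rest on the following correction step.

**Lemma 2.3.** *Let $w_1,\dots,w_q$ and $R$ be nonnegative functions on $X$. Let $u_1,\dots,u_q$ be real functions of order greater than $k$ with $|w_\alpha-1-u_\alpha|\le R$. Put*
$$P_\alpha=\frac{1+u_\alpha+R}{1+\mathsf ER}\,U,\qquad\beta=1-\frac{\mathsf E\max_\alpha w_\alpha}{q(1+\mathsf ER)}.$$
*Then the $P_\alpha$ are pm's, and $D(P_\alpha\|\mathscr F_k)\ge(1-\beta)\ln q-2\sqrt\beta$ for some $\alpha$. If $R$ is constant, then $P_\alpha\sim_kU$.*

*Proof.* Since $1+u_\alpha+R\ge w_\alpha\ge0$ and $u_\alpha$ annihilates $V_k$, the $P_\alpha$ are pm's that agree on $V_k$. For constant $R$ they agree there with $U$.

Let $Q$ be their average. By (2), the average of the divergences is at least $H(Q)-\frac1q\sum_\alpha H(P_\alpha)$. This is the mutual information between a uniform index $\alpha$ and a sample $x$ from $P_\alpha$. Guessing an index that maximizes $w_\alpha(x)$ fails with probability at most $\beta$. Now apply Fano's inequality, bounding the binary entropy of $t$ by $2\sqrt t$. □

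### 2.2 Characters of the frequency vector

For $\theta\in\mathbb R^d$, put
$$e_\theta(x)=\prod_{l=1}^ne^{i\theta_{x_l}}=e^{i\langle\theta,\gamma(x)\rangle},\qquad a(\theta)=\Big|\frac1d\sum_je^{i\theta_j}\Big|,\qquad s(\theta)=\sqrt{1-a(\theta)^2}.$$
Adding a constant to all $\theta_j$ only multiplies $e_\theta$ by a constant of modulus one.

With the normalization $\theta_d=0$, regard $\theta$ and $z$ as vectors in $\mathbb R^m$. Let $|\theta|^2$ be the variance of $\theta_j$ for uniform $j\in[d]$. This quadratic form has determinant $d^{-d}$, so its unit ball has Lebesgue measure $\omega_md^{d/2}$. From $s(\theta)^2=d^{-2}\sum_{j,l}(1-\cos(\theta_j-\theta_l))$ one gets
$$c|\theta|\le s(\theta)\le|\theta|\ \text{ on }[-\pi,\pi]^m,\qquad s(\theta)\sim|\theta|\ \text{ as }\theta\to0.\tag{4}$$
Let $\Pi_j$ be the orthogonal projection onto $V_j$. Splitting each factor of $e_\theta$ into its mean and the remainder gives
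$$\|\Pi_je_\theta\|_2^2=\Pr\{\mathrm{Bin}(n,s(\theta)^2)\le j\}.\tag{5}$$

Thus $e_\theta$ lies near order $s^2n$ in the $L^2$ sense. In the $L^1$ sense it can be moved up to order $sn$.

**Lemma 2.4.** *For all $\theta$ and $\eta>0$, there is a symmetric function $u$ of order at least $(s(\theta)-\eta)n$ with $\|e_\theta-u\|_1\le2e^{-\eta^2n/4}$.*

*Proof.* Assume $s=s(\theta)>0$, since otherwise $u=e_\theta$ works. Shift $\theta$ so that $e^{i\theta_j}$ has mean $a\ge0$, and write $\psi(j)=e^{i\theta_j/2}=A(j)+iB(j)$. The real functions $A,B$ are orthogonal on $[d]$, with squared norms $(1+a)/2$ and $(1-a)/2$.

Put $\xi=(A/\|A\|_2+iB/\|B\|_2)/\sqrt2$. Then $\xi^2$ has mean zero, $\xi$ and $\bar\xi$ are orthonormal, and
$$\psi=\sqrt{\tfrac{1+s}2}\;\xi+\sqrt{\tfrac{1-s}2}\;\bar\xi.$$
Expand $\psi^{\otimes n}$, and let $h$ be the sum of the terms with at most $(1-s+\eta)n/2$ factors $\bar\xi$. Hoeffding's inequality gives $\|\psi^{\otimes n}-h\|_2^2\le e^{-\eta^2n/2}$.

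Take $u=h^2$. Since $e_\theta=(\psi^{\otimes n})^2$, the error bound follows from the Cauchy–Schwarz inequality. Every term of $h^2$ has at least $(s-\eta)n$ factors $\xi^2$, which gives the order. □

The next two lemmas locate the corresponding threshold for $k$-wise independent pm's. In both, $\eta\in(0,1)$ is fixed, $\ln^2n\le k=o(n)$, $r=\sqrt{2k/n}$, and $n$ is large.

**Lemma 2.5.** *If $s(\theta)\ge(1+\eta)r$, there is a symmetric $u$ of order greater than $k$ with $\|e_\theta-u\|_\infty\le e^{-ck}$.*

*Proof.* By the Hahn–Banach theorem and symmetrization, it suffices to show $|\mathsf Efe_\theta|\le e^{-ck}$ for $f\in V_k$ with $\|f\|_1=1$. Hypercontractivity [16, Chapter 10] gives $\|f\|_2\le e^{Ck}$. If $ns^2\ge Tk$ for a large constant $T$, then (5) gives $\|\Pi_ke_\theta\|_2\le e^{-Tk/16}$, which is enough.

Let $ns^2<Tk$. Shift $\theta$ so that $e^{i\theta_j}$ has mean $a>0$. Put $b_j=e^{i\theta_j}/a-1$ and $\sigma=s/a$. Then $b$ has mean zero and mean square modulus $\sigma^2$. Therefore
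$$h(\zeta)=\mathsf E\,f\prod_l(1+\zeta b_{x_l})$$
is a polynomial of degree at most $k$.

Since $|1+b_j|^2=1+\sigma^2$, for real $\zeta$ one has
$$|1+\zeta b_j|^2=1+\zeta\sigma^2+(\zeta^2-\zeta)|b_j|^2.$$
For $\zeta\in[-1,1]$, the product thus has modulus at most $\exp(n\sigma^2\zeta^2/2+|Y|)$, where $Y=\sum_l|b_{x_l}|^2-n\sigma^2=O(k)$.

By Hoeffding's inequality, the event $|Y|>(k/n)^{1/4}k$ has probability at most $2e^{-c\sqrt{kn}}$. By Cauchy–Schwarz, it contributes at most $e^{O(k)-c\sqrt{kn}}=o(1)$ to $|h(\zeta)|$. Hence
$$|h(\zeta)|\le\exp\big(n\sigma^2\zeta^2/2+o(k)\big),\qquad-1\le\zeta\le1.$$

The rest is the weighted polynomial argument of [15]. Define $t>0$ by $n\sigma^2=2k\cosh^2t$, so that $\cosh t\ge1+\eta$. The entire function
$$v\mapsto v^k\,h\Big(\frac{v+v^{-1}}{2\cosh t}\Big)\,e^{-k(1+v^2)/2}$$
has modulus at most $e^{o(k)}$ on $|v|=1$, and hence at $v=e^{-t}$. Also $a^n=\exp(-k\cosh^2t+o(k))$. Consequently
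$$|\mathsf Efe_\theta|=a^n|h(1)|\le\exp\big(k(t-\tfrac12\sinh2t)+o(k)\big)\le e^{-ck}.\qquad\square$$

**Lemma 2.6.** *If $P\sim_kU$ and $|\theta|\le(1-\eta)r$, then $|\mathsf E_Pe_\theta-\mathsf Ee_\theta|\le e^{-ck}$.*

*Proof.* Let $j=\lfloor k/2\rfloor$ and $\ell=\langle\theta,\gamma(\cdot)\rangle$. Then $\ell\in V_1$ and $|\ell|\le n$. For $0\le t\le\frac12$, put
$$h_t=\Pi_{j-1}e_{t\theta},\qquad g_t=\partial_th_t-i\ell h_t=i(\Pi_{j-1}\ell-\ell\,\Pi_{j-1})e_{t\theta}\in V_j.$$
The commutator vanishes on $V_{j-2}$, and $ns(t\theta)^2\le(1-\eta)^2k/2$ by (4). Thus (5) and Chernoff's bound give $\|g_t\|_2\le2ne^{-ck}$. The norm of $g_t$ in $L^2(P)$ is the same, because $|g_t|^2\in V_k$.

Integrate $\partial_t(h_te^{-it\ell})=g_te^{-it\ell}$, starting from $h_0=1$. This shows that $h_{1/2}-e_{\theta/2}$ has norm at most $ne^{-ck}$ in both $L^2(U)$ and $L^2(P)$. The function $h_{1/2}^2\in V_k$ has the same mean under $P$ and $U$. So the means of $e_\theta=e_{\theta/2}^2$ differ by $O(ne^{-ck})$, and the factor $n$ is absorbed since $k\ge\ln^2n$. □

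The last lemma is a converse to Lemma 2.4 for $d=2$. It is a form of the results of [12] on polynomials with a zero of high order. Write $\hat P(\theta)=\sum_zP(z)e^{i\langle\theta,z\rangle}$.

**Lemma 2.7.** *Let $d=2$. Fix $\delta\in(0,1)$ and $0<\theta_0<2\arcsin\delta$. If $k\ge\delta n$ and $P\sim_kQ$ on $Z$, then $|\hat P-\hat Q|\le2e^{-cn}$ on $[-\theta_0,\theta_0]$.*

*Proof.* Let $h(y)=\sum_z(P-Q)(z)(y+i)^z(y-i)^{n-z}$. For $y=\cot(\theta/2)$,
$$|\hat P(\theta)-\hat Q(\theta)|=|h(y)|(1+y^2)^{-n/2}\le2.$$
The left side is $O(|\theta|^{k+1})$ at zero, so $\deg h\le n-k$.

Put $\lambda=\frac{1-\delta}{1+\delta}$, $y_0=\sqrt{1-\delta^2}/\delta$ and $y=y_0(v+v^{-1})/2$. Then
$$1+y^2=\frac{(1+\lambda v^2)(1+\lambda v^{-2})}{(1-\lambda)^2}.$$
Apply the maximum principle to $v^{n-k}h(y)(1+\lambda v^2)^{-n}$ in the unit disc. For real $v$ with $v^2=e^{-t}<1$, it gives
$$|h(y)|(1+y^2)^{-n/2}\le2e^{n\phi(t)/2},\qquad\phi(t)=-\delta t+\ln\frac{1+\lambda e^{-t}}{e^{-t}+\lambda}.$$
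Here $\phi(0)=0$, and
$$\phi'(t)=-\delta+\frac{1-\lambda^2}{1+\lambda^2+2\lambda\cosh t}<0\qquad(t>0).$$
If $0<|\theta|\le\theta_0$, then $|y|\ge\cot(\theta_0/2)>y_0$, so $t$ is bounded away from zero. □

## 3. Proof of Theorem 1.1

### 3.1 The lower bounds

Let $r=k/n$ in case (i) and $r=\sqrt{2k/n}$ in case (ii). Fix $\eta\in(0,1)$.

Choose a densest packing lattice $A\mathbb Z^m$ of minimal norm one for $|\cdot|$. Then $|\det A|=2^{-m}\omega_md^{d/2}/\Delta_m$. Round the entries of $2\pi((1+3\eta)rA)^{-1}$ to get an integer matrix $N$, and let $\Lambda=2\pi N^{-1}\mathbb Z^m$.

This lattice contains $2\pi\mathbb Z^m$, and $2\pi N^{-1}/r\to(1+3\eta)A$. Hence the group $\Gamma=\Lambda/2\pi\mathbb Z^m$ has order
$$q=|\det N|=(1+o(1))(1+3\eta)^{-m}\Delta_me^{L(r)}=O(n^m).$$
By (4), for large $n$ every nonzero $\theta\in\Gamma$ has $s(\theta)\ge(1+\eta)r$.

For each such $\theta$, take a symmetric approximation $u_\theta$ of $e_\theta$ of order greater than $k$, as follows.

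- In case (i), use Lemma 2.4 with $\eta r/2$ in place of $\eta$, and put $R=\sum_{\theta\ne0}|e_\theta-u_\theta|$.
- In case (ii), use Lemma 2.5, and let $R$ be the constant $\sum_{\theta\ne0}\|e_\theta-u_\theta\|_\infty$.

In both cases $\mathsf ER\le2qe^{-c\ln^2n}=o(1/n)$.

Let $\alpha$ run over the $q$ cosets of the annihilator of $\Gamma$ in $\mathbb Z^m$. Put
$$w_\alpha=\sum_{\theta\in\Gamma}e^{-i\langle\theta,\alpha\rangle}e_\theta=q\,\mathbf 1\{\gamma(x)\in\alpha\},\qquad u_\alpha=\operatorname{Re}\sum_{\theta\ne0}e^{-i\langle\theta,\alpha\rangle}u_\theta.$$
Lemma 2.3 applies with $\beta\le\mathsf ER$. It gives an exchangeable pm with divergence at least $\ln q-o(1)$, within $O(\mathsf ER)$ of $w_\alpha U$ in total variation. In case (ii) this pm projects to $U$, so its $\gamma$-image projects to $\mu$. Let $\eta$ tend to zero slowly.

### 3.2 The upper bound in (i)

Let $\sqrt n\le k\le n$. Let $\mathscr H$ be the space of polynomials of degree at most $k$ on the unit sphere $\mathbb S^m\subset\mathbb R^d$, with the $L^2$ norm of the surface measure $\sigma$. Its reproducing kernel $K_y$ has constant squared norm
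$$\kappa=\frac{\dim\mathscr H}{\sigma(\mathbb S^m)}\sim\frac{2k^m}{m!\,\sigma(\mathbb S^m)}=\omega_m\Big(\frac k{2\pi}\Big)^m.$$

To $(z,\epsilon)\in Y=Z\times\{\pm1\}^d$ assign the point $y=(\epsilon_j\sqrt{z_j/n})_j$ and the unit vector $v_y=K_y/\sqrt\kappa$. The matrix entries of $\sum_\epsilon v_yv_y^*$ are polynomials in $y$ of degree at most $2k$, even in each variable. So they are polynomials of degree at most $k$ in $z$.

Let $P\sim_kQ$ on $Z$, and extend both to $Y$ by independent uniform signs. The extensions have the same operator $\rho$. Lemma 2.2 gives
$$H(Q)-H(P)\le\ln B,\qquad B=\sup_{0\ne g\in\mathscr H}\frac{\sum_Y|g(y)|^2}{\kappa\|g\|^2}.\tag{6}$$

The number $B$ is estimated as in the large sieve. Fix $\eta\in(0,1]$, and let $\mathscr A$ be the operator of averaging over caps of radius $\varrho=\eta/k$.

On spherical harmonics of degree $l\le k$, $\mathscr A$ acts by a multiplier. This multiplier is an average, over angles in $[0,\varrho]$, of the normalized zonal function. That function is a trigonometric polynomial of degree $l$, bounded by one in modulus and equal to one at zero. Bernstein's inequality shows that the multiplier is at least $1-\eta^2/2$.

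Thus each $g\in\mathscr H$ equals $\mathscr A\tilde g$ with $\|\tilde g\|\le\|g\|/(1-\eta^2/2)$. Since $|g|^2\le\mathscr A|\tilde g|^2$,
$$B\le\frac{\nu}{\kappa\,\sigma(\mathrm{cap})\,(1-\eta^2/2)^2},\tag{7}$$
where $\nu$ is the largest number of elements of $Y$ whose points lie in one cap. Also $\sigma(\mathrm{cap})\sim\omega_m\varrho^m$.

The map $y\mapsto(ny_j^2)_{j\le m}$ sends a cap to a set of diameter $O(n\varrho)$. With $\eta=1$, this gives $\nu=O((n/k)^m)$. By (2), Lemma 2.1, (6) and (7),
$$D_{n,k}\le m\ln(n/k)+O(1),\qquad\sqrt n\le k\le n.\tag{8}$$

Now assume the hypotheses of (i), so that $n\varrho\to\infty$ and $n\varrho^2\to0$. The Jacobian of the same map, with respect to $\sigma$, is
$$(2n)^m\prod_{j=1}^d|y_j|\le(2n)^md^{-d/2}.$$
The image of the cap centred at $y$ lies within $O(n\varrho^2)$ of the image of the tangent ball under the linearized map. That image is an ellipsoid of diameter $O(n\varrho)$. So the number of integer points in the image of the cap is at most
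$$\omega_m(2n\varrho)^m\prod_j|y_j|+O\big((n\varrho)^{m-1}\big).$$

If the cap meets no coordinate hyperplane, each integer point accounts for at most one element of $Y$ in the cap. Otherwise it accounts for at most $2^d$ elements, but then $\prod_j|y_j|\le\varrho\to0$. In both cases
$$\nu\le(1+o(1))\,\omega_m(2n\varrho)^md^{-d/2}.$$
By (7), $B\le(1+o(1))(1-\eta^2/2)^{-2}e^{L(k/n)}$. The error in Lemma 2.1 is $o(1)$, and $\eta$ is arbitrary. This proves the upper bound in (i).

### 3.3 The upper bound in (ii)

Let $P\sim_k\mu$, so that $D(P\|\mathscr M_k)=D(P\|\mu)$. Put $r=\sqrt{2k/n}$, fix $\eta\in(0,\frac12)$, and let $r'=(1-2\eta)r$. The proof bounds $\sum P^2/\mu$ near the mean and treats the tail separately.

Let $\xi=((z_j-n/d)/\sqrt n)_{j\le m}$. Pearson's statistic $T=\frac dn\sum_{j\le d}(z_j-n/d)^2$ is a fixed positive definite quadratic form in $\xi$. Put $\varphi=d^{d/2}(2\pi n)^{-m/2}e^{-T/2}$. Stirling's formula gives
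$$\mu=(1+o(1))\varphi\ \text{ uniformly on }\{T\le4\ln k\},\qquad-\ln\mu\le\tfrac m2\ln n+T+C\ \text{ on }Z.\tag{9}$$
The second estimate also uses that the divergence of $z/n$ from the uniform pm on $[d]$ is at most $T/n$.

Choose a smooth function $\psi$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Put
$$W=\psi(T/\ln k)\,\varphi^{-1/2}=n^{m/4}W_0(\xi).$$
The function $W_0$ and each of its derivatives of fixed order have $L^1$ norm $O(k^2)$. Hence, for every $p$,
$$W_0(\xi)=\int F(y)e^{i\langle y,\xi\rangle}dy,\qquad|F(y)|\le C_pk^2(1+|y|)^{-p}.$$
For $|\theta|\le r'$ and every $p$, it follows that
$$\big|\widehat{PW}(\theta)-\widehat{\mu W}(\theta)\big|\le n^{m/4}\int|F(y)|\,\big|(\hat P-\hat\mu)(\theta+y/\sqrt n)\big|\,dy=O(n^{m/4}k^{-p}).$$
Here Lemma 2.6 is used for $|y|\le\eta\sqrt{2k}$, and the decay of $F$ is used elsewhere.

The ball $|\theta|\le r'$ has volume $O((k/n)^{m/2})$, so this difference has $L^2$ norm $o(1)$ on it. By (9), $\sum_z\mu^2W^2\le1+o(1)$. Parseval's identity for $\mu W$ now gives
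$$\int_{|\theta|\le r'}\big|\widehat{PW}\big|^2d\theta\le(2\pi)^m(1+o(1)).$$

Take $g$ admissible in (1). Let $G(\theta)=g(J\theta/r')$, where $J$ is a linear isometry from $(\mathbb R^m,|\cdot|)$ to Euclidean space. Then $\int G=r'^md^{d/2}\int g$. Moreover $\hat G\ge0$, $G\le g(0)$ everywhere, and $G\le0$ outside the ball. Since $PW\ge0$,
$$\sum_zP^2W^2\int G\ \le\ \int_{\mathbb R^m}\big|\widehat{PW}\big|^2G\ \le\ g(0)(2\pi)^m(1+o(1)).$$
With $Z_0=\{T\le\ln k\}$, this yields
$$\sum_{Z_0}\frac{P^2}\mu\le K,\qquad K=(1+o(1))\,e^{L(r')}\,\frac{\omega_mg(0)}{2^m\int g}.$$

Let $p_0=P(Z_0)$. Since $T^2$ has degree four, $\mathsf E_PT^2=\mathsf E_\mu T^2=O(1)$. Therefore $1-p_0=O(\ln^{-2}k)$ and $\sum_{Z\setminus Z_0}PT=o(1)$. Jensen's inequality on $Z_0$, and (9) outside it, give
$$D(P\|\mu)\le p_0\ln\frac K{p_0}+(1-p_0)\frac m2\ln n+o(1).$$
As $\frac m2\ln n-\ln K=O(\ln k)$, the right side equals $\ln K+o(1)$. All estimates are uniform in $P$. Let $\eta\to0$ and take the infimum over $g$. □

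## 4. Proof of Theorem 1.3

(i) By Lemma 2.7, there are $\theta_n\to2\arcsin\delta$ such that $P\sim_kQ$ implies $|\hat P-\hat Q|\le n^{-2}$ on $[-\theta_n,\theta_n]$. In $L^2[0,\theta_n]$, take
$$v_z(t)=\theta_n^{-1/2}e^{izt},\qquad z\in\mathbb Z.$$
By Parseval's identity, $\sum_zv_zv_z^*=B\cdot I$ with $B=2\pi/\theta_n$.

The operator $\rho_P-\rho_Q$ has kernel $(\hat P-\hat Q)(t-t')/\theta_n$, so its Hilbert–Schmidt norm is at most $n^{-2}$. Both operators are supported on the span of $v_0,\dots,v_n$. Hence their difference has trace norm $O(n^{-3/2})$, and Fannes' continuity bound gives $S(\rho_P)-S(\rho_Q)=o(1)$.

Let $\Phi_n(j)=|\langle v_0,v_j\rangle|^2/B$. This is a pm on $\mathbb Z$, and $\langle v_z,\rho_Qv_z\rangle=B\,(\Phi_n*Q)(z)$. The left inequality in (3), applied to $Q$, gives
$$H(Q)-H(P)\le\ln B-D(Q\|\Phi_n*Q)-\big[H(P)-S(\rho_P)\big]+o(1).\tag{10}$$
Both subtracted terms are nonnegative. Assertion (i) follows from (2) and Lemma 2.1.

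(ii) Repeat the construction of Section 3.1 with $\Gamma=\frac{2\pi}q\mathbb Z/2\pi\mathbb Z$. Its nonzero elements have $s(\theta)=|\sin(\theta/2)|\ge\sin(\pi/q)$. Lemma 2.4 with $\eta=\frac12n^{-1/3}$ gives approximations of order greater than $k$ with $\mathsf ER\to0$. Lemma 2.3 then gives the claim.

(iii) The limit follows from (i) and (ii). Suppose $D(P\|\mathscr M_k)\to\ln q$, and let $Q$ be the projection of $P$. Since $B\to q$, both subtracted terms in (10) tend to zero.

Fix $j>0$ not divisible by $q$. Then $\tau=|\langle v_z,v_{z+j}\rangle|^2$ is bounded away from zero for large $n$. Partition $\mathbb Z$ into the pairs $\{z,z+j\}$ with $\lfloor z/j\rfloor$ of a prescribed parity.

If a pair has masses $p\ge p'$, its contribution to $\rho_P$ has largest eigenvalue at least $p+\tau p'$. Replacing $p,p'$ by the two eigenvalues therefore lowers the entropy by at least
$$\int_0^{\tau p'}\ln\frac{p+t}{p'-t}\,dt\ge\frac{\tau^2p'}2.$$
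Apply the right inequality in (3) to the resulting decomposition of $\rho_P$, and add the estimates for the two parities. This gives
$$\frac{\tau^2}4\sum_z\min\{P(z),P(z+j)\}\le H(P)-S(\rho_P)\to0.\tag{11}$$
The same conclusion for negative $j$ follows by a shift.

It remains to prove periodicity. Write $\approx$ for equality up to $o(1)$ in $\ell^1(\mathbb Z)$, and let a prime denote the shift by $q$. By Scheffé's lemma, $\Phi_n\approx\Phi$, where
$$\Phi(j)=\frac1q\Big(\frac{\sin(\pi j/q)}{\pi j/q}\Big)^2.$$
The trace norm estimate gives $\Phi*P\approx\Phi*Q$. Pinsker's inequality gives $\Phi*Q\approx Q$. Hence $\Phi*P\approx\Phi^{*N}*Q$ for each fixed $N$.

Since $\Phi(0),\Phi(1)>0$, the $\ell^1$ distance between $\Phi^{*N}$ and its shift tends to zero as $N\to\infty$. Thus $\Phi*P\approx(\Phi*P)'$.

Now $\Phi*P=P/q+A$, where $A(z)=\sum_{j\notin q\mathbb Z}\Phi(j)P(z-j)$. Consequently
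$$\sum_z|P-P'|\le\sum_z\min\{P+P',\,q(A+A')\}+o(1).$$
The right side tends to zero by (11), subadditivity of the minimum, and summability of $\Phi$. □

## 5. Proof of Theorem 1.4

Let $D^*_{n,k}$ be the maximum of $D(\cdot\|\mathscr F_k)$ over all pm's on $X$. For $k/n$ close to one, the Plotkin bound prevents linear codes from giving large values of $D^*_{n,k}$. Instead, Lemma 2.4 is iterated along a tree.

**Proposition 5.1.** *For fixed $\varepsilon\in(0,1)$, $D^*_{n,k}\to\infty$ as $n\to\infty$, uniformly in $k\le(1-\varepsilon)n$.*

*Proof.* By (2), restriction to a binary subcube reduces the claim to $d=2$. Let $X=\{\pm1\}^n$.

Define functions $\chi_l,\Psi_l$ on $\{\pm1\}^{M^l}$ by $\chi_0(x)=x$, $\Psi_0=0$ and, for $x=(x^1,\dots,x^M)$,
$$\chi_{l+1}(x)=\prod_{j=1}^M\chi_l(x^j),\qquad\Psi_{l+1}(x)=\sum_{j=1}^M\big(\Psi_l(x^j)+\chi_l(x^j)\big).$$
Fix $0<|t|\le\frac1{10}$ and put $f_l=e^{it\Psi_l}$. Let $a_0=0$, $b_0=1$ and
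$$a_{l+1}=a_l+\tfrac{|t|}2(b_l-a_l),\qquad b_{l+1}=b_l-2t^2(b_l-a_l).$$
The difference $b_l-a_l$ is positive and decreases geometrically, while $4|t|a_l+b_l=1$. Hence $a_l$ increases to $1/(1+4|t|)$.

*Claim.* For fixed $l$ and $M\to\infty$, the functions $f_l$ and $\chi_lf_l$ are within $O(e^{-cM})$ in $L^1$ of functions of orders at least $a_lM^l$ and $b_lM^l$, respectively.

For $l=0$ no approximation is needed. Assume the claim for $l$.

The map $Ig=f_l\cdot(g\circ\chi_l)$ is an isometry from $L^1(\{\pm1\})$ into $L^1(\{\pm1\}^{M^l})$. Let $J$ be the linear map that sends the functions $1$ and $y$ to the two approximations in the claim. Then $\|J-I\|=O(e^{-cM})$. Norms of operators between $L^1$ spaces multiply under tensor products, so
$$\|J^{\otimes M}-I^{\otimes M}\|\le(1+\|J-I\|)^M-1=O(Me^{-cM}).$$

One has $f_{l+1}=I^{\otimes M}g_0$ and $\chi_{l+1}f_{l+1}=I^{\otimes M}g_1$, where
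$$g_0(y)=\prod_je^{ity_j},\qquad g_1(y)=\prod_jy_je^{ity_j}.$$
These are functions $e_\theta$ with $s=|\sin t|$ and $s=\cos t$. Lemma 2.4 with $\eta=t^2$ approximates them within $O(e^{-cM})$ by functions $\tilde g_0,\tilde g_1$ of orders at least $|t|M/2$ and $(1-2t^2)M$.

The operator $J^{\otimes M}$ sends a multilinear monomial of degree $j$ to a function of order at least $(Ma_l+j(b_l-a_l))M^l$. This expression increases with $j$. So $J^{\otimes M}\tilde g_0$ and $J^{\otimes M}\tilde g_1$ have the orders required for $l+1$, and the claim follows.

Now fix $q\ge2$ and put $\tau=\varepsilon/(10q)$. Choose $l$ such that $a_l\ge1-\varepsilon/2$ for every $t=j\tau$ with $0<|j|<q$. Let $M=\lfloor n^{1/l}\rfloor$, and regard $\Psi_l$ as a function of the first $M^l$ coordinates. For large $n$, $(1-\varepsilon/2)M^l>(1-\varepsilon)n$. Hence each $e^{ij\tau\Psi_l}$ is within $o(1)$ in $L^1$ of a function of order greater than $k$.

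Let $F(t)=\sum_{|j|<q}(1-|j|/q)e^{ijt}$ be the Fejér kernel. It is nonnegative, and at least $4q/\pi^2$ for $|t|\le\pi/q$. Put
$$w_\alpha=F(\tau\Psi_l-2\pi\alpha/q),\qquad\alpha\in[q].$$
Obtain $u_\alpha$ from $w_\alpha-1$ by inserting the approximations and taking the real part. Let $R$ be the sum of the moduli of the approximation errors. Lemma 2.3 gives
$$D^*_{n,k}\ge\big(4/\pi^2-o(1)\big)\ln q-2.$$
Since $q$ is arbitrary, the proposition follows. □

*Proof of Theorem 1.4.* It must be shown that $D_{n,k}<D^*_{n,k}$. By Carathéodory's theorem, some $P\sim_kU$ has at most $\dim V_k$ atoms. Hence
$$D^*_{n,k}\ge n\ln d-\ln\sum_{j\le k}\binom nj(d-1)^j.\tag{12}$$

*Case $2\le k\le\sqrt n$.* By (12), $D^*_{n,k}\ge n\ln d-o(n)$. For a pm $p$ on $[d]$, let
$$K(p)=\ln d-H(p)-\tfrac12\sum_j(p_j-1/d)^2.$$
Pinsker's inequality gives $K\ge0$. The two subtracted terms never vanish together, so $K\le\ln d-c$ by compactness.

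By Stirling's formula, $-\ln\mu(z)$ equals $nK(z/n)$ plus a quadratic polynomial, up to $O(\ln n)$. Entropies on $Z$ are also $O(\ln n)$. Thus (2) gives $D_{n,k}\le(\ln d-c)n+O(\ln n)$.

*Case $\sqrt n\le k\le n/4$.* Here (12) gives $D^*_{n,k}\ge cn$, while (8) gives $D_{n,k}=O(\ln n)$.

*Case $n/4\le k\le(1-\varepsilon)n$.* Here (8) gives $D_{n,k}=O(1)$, and Proposition 5.1 applies. □

## 6. Examples

Table 1 lists the constants of Theorem 1.1. The two middle columns bound the limit points of $e^{D_{n,k}}(k/n)^m$ in the range of (i). The last column gives the limit of $e^{D^\mu_{n,k}}(k/n)^{m/2}$ in the range of (ii).

TABLE 1. Constants in Theorem 1.1

| $d$ | lattice | (i), lower | (i), upper | (ii), limit |
|---|---|---|---|---|
| 2 | $\mathbb Z$ | $\pi$ | $\pi$ | $\pi/\sqrt2$ |
| 3 | hexagonal | $8\pi^2/9$ | $16\pi/3^{3/2}$ | $4\pi^2/9$ (†) |
| 9 | $E_8$ | $2^{12}\pi^8/3^9$ | $2^{19}\pi^4/3^8$ | $(2\pi)^8/3^9$ |
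| 25 | Leech | $(4\pi)^{24}/5^{25}$ | $12!\,4^{24}\pi^{12}/5^{25}$ | $(8\pi^2)^{12}/5^{25}$ |

The entry (†) uses $\Delta_2^{\rm LP}=\Delta_2$, the result of the computer-assisted preprint [17]. Nothing else in this paper depends on it. For $d=3$, the two estimates of $D_{n,k}$ differ asymptotically by less than $0.098$.

For $d=2$, take $k=\lfloor\delta n-n^{2/3}\rfloor$ with $\delta=\sqrt3/2$, $1/\sqrt2$ or $1/2$. By Theorem 1.3, the maximum tends to $\ln3$, $\ln4$ or $\ln6$, respectively. The maximizers have asymptotic period $3$, $4$ or $6$.

## 7. Discussion

The reduction of [11] obtains the exchangeable maximum from the unrestricted one. Theorem 1.4 shows that this is impossible for $2\le k\le(1-\varepsilon)n$ and large $n$. In the ranges of Theorems 1.1 and 1.3, the exchangeable problem is governed instead by packings in the space of characters of the frequency vector.

Two questions remain open. The constant term in Theorem 1.1(i) is not determined for $d\ge3$, because the Cohn–Elkies argument of Section 3.3 needs control of the projection. The existence of exchangeable maximizers is also not settled for $k=n-o(n)$ with $k\le n-2$.
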